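# CONVERGENCE AND CYCLING OF PROJECTED SIRT WITH THE DPDS RELAXATION STRATEGY FOR INCONSISTENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected simultaneous iterative reconstruction technique (SIRT) with the relaxation parameter of De Pierro and Dos Santos (DPDS) for inconsistent data. Assume that the constrained least squares problem has a solution and that no unconstrained least squares solution is feasible. Let $\Lambda/\sigma_1^2$ be the DPDS parameter at a solution, where $\sigma_1$ is the norm of the weighted matrix. If $\Lambda\le 2$, the iterates converge to a solution from every feasible initial vector, although individual parameters can far exceed $2/\sigma_1^2$. If $\Lambda>2$, the lower limit of the residual norms is at most $2\sqrt{1-1/\Lambda}$ times the optimal value. This factor is best possible for every $\Lambda>2$, already for nonnegativity constraints, so the worst case jumps from $1$ to $\sqrt2$ at $\Lambda=2$. We also treat relaxed steps, and we give a damped strategy that converges whenever a solution exists and a bound for the optimal residual norm is known.

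**Key words.** projected Landweber iteration, relaxation parameters, Polyak step, inconsistent data, semiconvergence, nonnegativity constraints

**AMS subject classifications.** 65F10, 65F22, 90C25

## 1. Introduction

In algebraic image reconstruction one seeks a vector $x$ in a closed convex set $\mathcal C\subseteq\mathbb R^n$, typically the nonnegative orthant, such that

$$Ax\simeq b,\qquad b=\bar b+\delta b,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$

Because of the noise $\delta b$, the system usually has no solution in $\mathcal C$. Elfving, Hansen, and Nikazad [7] analyzed the semiconvergence of projected SIRT methods for (1.1) with prescribed, nonincreasing relaxation parameters. They also tested the adaptive DPDS strategy [5], [6]. In most of their tests it reaches its smallest error in about half as many iterations as the best fixed parameter, but its error histories zigzag; see also [4]. They suggest that the cause is the assumption of consistency behind the strategy, and they note that no semiconvergence results are available for it.

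We ask how much consistency the projected DPDS iteration really needs. For which inconsistent problems must it still converge, and how far from optimal can it stay for the others?

The iteration is a special case of the extrapolated CQ method, whose convergence theory assumes consistency [3], [9]. It is also Polyak's method with the optimal value underestimated by zero. The classical guarantee is then that the lower limit of the residual norms is at most twice the optimal value [1], [11]. For unconstrained minimization, Orabona and D'Orazio [10] show that such an underestimate can make the minimizer repelling and produce cycles. Closest in spirit is the recent work of Lee [8], who shows for the subgradient method that projection can offset a wrong target value. His bound involves the fraction of the steps that the projection removes during the run.

The main goal of this paper is a sharp answer in terms of the problem alone. Suppose that the constrained least squares problem has a solution, with residual $r_*$, and that no unconstrained least squares solution is feasible. Let $\Lambda$ be the normalized DPDS parameter at the solution; see (2.4). We prove that, over all such problems with a given $\Lambda$ and all feasible initial vectors,

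$$\sup\ \liminf_{k\to\infty}\frac{\|b-Ax_k\|_M}{\|r_*\|_M}=\begin{cases}1,&1\le\Lambda\le2,\\[2pt] 2\sqrt{1-1/\Lambda},&\Lambda>2.\end{cases}\tag{1.2}$$

In the first case the iterates converge. Thus the classical restriction on the relaxation parameter need only hold at the solution. In the second case the supremum is approached by nonnegative least squares problems for which the iteration, started at zero, returns to zero. These cycles survive small perturbations of the data.

We first summarize the algorithm and then prove the upper bounds in (1.2). Next we construct the cycles, and we end with a damped strategy that excludes them. Throughout, $\|\cdot\|$ is the 2-norm, $M$ is symmetric positive definite, $\|z\|_M^2=z^TMz$, and $\sigma_1=\|M^{1/2}A\|>0$. Vector inequalities and the positive part $z_+$ are understood componentwise.

## 2. Projected SIRT with the DPDS strategy

We always assume that the problem

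$$\min_{x\in\mathcal C}\ \tfrac12\|Ax-b\|_M^2\tag{2.1}$$

has a solution $x^*$. The residual $r_*=b-Ax^*$ is the same for all solutions. No assumption is made on the rank of $A$.

*Algorithm P-DPDS.* Let $P_{\mathcal C}$ be the metric projection onto $\mathcal C$. Given $x_0\in\mathcal C$ and $\omega\in(0,2)$, put $r_k=b-Ax_k$ and

$$x_{k+1}=P_{\mathcal C}(x_k+\lambda_kA^TMr_k),\qquad \lambda_k=\omega\,\frac{\|r_k\|_M^2}{\|A^TMr_k\|^2}.\tag{2.2}$$

If $A^TMr_k=0$, then $x_k$ solves (2.1) and we put $x_{k+1}=x_k$.

The DPDS strategy is the case $\omega=1$, while $\omega=1/2$ gives the usual Polyak step for (2.1) with target value zero. We write

$$\kappa=\frac{2}{2-\omega}>1.$$

The following facts are known; see [6], [9] for the first and [1], [11] for the second. We state them for comparison only.

**Theorem 2.1.** *If $r_*=0$, the iterates (2.2) converge to a solution of (2.1). In general, $\liminf_k\|r_k\|_M\le\kappa\|r_*\|_M$.*

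Our main results concern problems for which

$$A^TMr_*\ne0.\tag{2.3}$$

This says that $\mathcal C$ contains no unconstrained least squares solution, so the denominator in (2.2) vanishes nowhere on $\mathcal C$. We then define

$$\Lambda=\frac{\sigma_1^2\|r_*\|_M^2}{\|A^TMr_*\|^2}\ge1,\qquad\theta=1-\frac1\Lambda.\tag{2.4}$$

The relaxation parameter at a solution is $\omega\Lambda/\sigma_1^2$. Note that $\omega\Lambda\le2$ is equivalent to $\kappa\theta\le1$.

Replacing $(A,b)$ by $M^{1/2}(A,b)/\sigma_1$ leaves the iterates unchanged and multiplies $\lambda_k$ by $\sigma_1^2$. In the proofs of sections 3 and 5 we therefore take $M=I$ and $\sigma_1=1$. In this normalization (2.2) gives $\lambda_k\ge\omega$.

*Remark 2.2.* If (2.3) fails, the worst case is elementary. Then $r_k^Tr_*=\|r_*\|^2$, and the nonexpansivity of $P_{\mathcal C}$ gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(2-\omega)\lambda_k\bigl(\|r_k\|^2-\kappa\|r_*\|^2\bigr).$$

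Hence $\liminf_k\|r_k\|\le\sqrt\kappa\,\|r_*\|$. Equality holds for $A=(1,0)^T$, $b=(\sqrt{\kappa-1},1)^T$, $\mathcal C=\mathbb R$, and $x_0=0$.

## 3. Analysis of P-DPDS for inconsistent data

In this section we assume (2.3). In the proofs we also take $\|r_*\|=1$, which is achieved by dilating $b$, $\mathcal C$, and $x_0$ by a common factor.

Fix a solution $x^*$. For $x\in\mathcal C$, let $r=b-Ax$, let $\lambda$ be the parameter in (2.2), and let $x^+$ be the next iterate. Put

$$R=\|r\|^2,\qquad p=r^Tr_*,\qquad D=\|x^+-x^*\|^2-\|x-x^*\|^2.$$

The optimality condition $(x-x^*)^TA^Tr_*\le0$ for $x\in\mathcal C$ gives

$$p\ge1,\qquad x^*=P_{\mathcal C}(x^*+\mu A^Tr_*)\quad\text{for every }\mu\ge0.\tag{3.1}$$

The fixed point relation is used with $\mu=\lambda$ in [7, Theorem 3.8]. Two other choices of $\mu$ allow us to control long steps.

**Lemma 3.1.** *With these normalizations,*

$$D\le-\lambda(2-\lambda)\|r-r_*\|^2,\tag{3.2}$$

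$$D\le-2(\lambda-2)(p-\kappa\theta)-(2-\omega)\Bigl(\sqrt{\lambda R}-\kappa\sqrt{\theta(\lambda-\omega)}\Bigr)^2.\tag{3.3}$$

*If $\lambda>1$, $\mu=\lambda/(\lambda-1)$, and $z=\|r\|/\kappa$, then also*

$$D\le-2(z-\sqrt\theta)(\kappa\lambda z-\mu\sqrt\theta)-\mu(2-\mu)(1-\theta).\tag{3.4}$$

*Proof.* Since $A(x-x^*)=r_*-r$, (3.1) and nonexpansivity give, for every $\mu\ge0$,

$$D\le-2(r-r_*)^T(\lambda r-\mu r_*)+\|A^T(\lambda r-\mu r_*)\|^2.\tag{3.5}$$

Taking $\mu=\lambda$ proves (3.2).

The matrix $W=I-AA^T$ is positive semidefinite, with $r^TWr=R(1-\omega/\lambda)$ and $r_*^TWr_*=\theta$. By the Cauchy–Schwarz inequality,

$$\lambda\,r^TWr_*\le\sqrt{\lambda(\lambda-\omega)R\theta}.\tag{3.6}$$

We expand (3.5), using $\lambda\|A^Tr\|^2=\omega R$ and $r^TAA^Tr_*=p-r^TWr_*$. This gives

$$D\le-(2-\omega)\lambda R+2p(\lambda+\mu-\lambda\mu)-2\mu+\mu^2(1-\theta)+2\mu\sqrt{\lambda(\lambda-\omega)R\theta}.$$

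For $\mu=2$, completing the square yields (3.3). For $\mu=\lambda/(\lambda-1)$ the term containing $p$ vanishes, and

$$\mu\sqrt{\lambda(\lambda-\omega)}\le\mu(\lambda-\omega/2)=\lambda+\mu/\kappa.$$

Hence $D\le-2\kappa\lambda z^2+2(\kappa\lambda+\mu)z\sqrt\theta-2\mu+\mu^2(1-\theta)$, which is (3.4). □

### 3.1. Global convergence

**Theorem 3.2.** *Assume (2.3) and $\omega\Lambda\le2$. For every $x_0\in\mathcal C$, the distance from $x_k$ to each solution of (2.1) is nonincreasing, and $x_k$ converges to a solution.*

*Proof.* We have $p\ge1\ge\kappa\theta$. Thus $D\le0$, by (3.2) if $\lambda\le2$ and by (3.3) if $\lambda\ge2$. This proves the first claim.

The set $\Omega$ of cluster points is therefore nonempty and compact. The map $x\mapsto x^+$ is continuous on $\mathcal C$, so it maps $\Omega$ into itself, and $D=0$ on $\Omega$. By the first claim it suffices to show that $\Omega$ contains a solution. Suppose instead that $R>1$ throughout $\Omega$.

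Let $x\in\Omega$. Then (3.2) forces $\lambda\ge2$. Consequently both terms in (3.3) vanish, and (3.5) with $\mu=2$ and (3.6) are equalities. In particular,

$$\lambda R=\kappa^2\theta(\lambda-\omega).$$

If $\lambda=2$, this gives $R=\kappa\theta\le1$. Hence $\lambda>2$, and the first term in (3.3) shows that $p=\kappa\theta=1$. It follows that $r^TWr=R^2\theta$ and, by equality in (3.6), $r^TWr_*=R\theta$. Thus $(r-Rr_*)^TW(r-Rr_*)=0$, that is,

$$Wr=Rq,\qquad q=Wr_*.\tag{3.7}$$

The projection is firmly nonexpansive, so $\|P_{\mathcal C}u-P_{\mathcal C}v\|=\|u-v\|$ implies $P_{\mathcal C}u-P_{\mathcal C}v=u-v$. Equality in (3.5) therefore gives $x^+=x+A^T(\lambda r-2r_*)$. The next residual is $r^+=r-AA^T(\lambda r-2r_*)$. Multiplying by $W$ and using (3.7) at both $x$ and $x^+$, we obtain, with $R^+=\|r^+\|^2$,

$$(R^+-R)q=-(\lambda R-2)AA^Tq.$$

Now let $x$ minimize $R$ over $\Omega$. Then $R^+\ge R$ and $\lambda R>2$, so the inner product with $q$ shows that $A^Tq=0$. But then

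$$(R-1)\theta=(r-r_*)^Tq=(x^*-x)^TA^Tq=0,$$

which contradicts $R>1$ and $\theta=1/\kappa$. □

*Remark 3.3.* The assumptions do not keep $\lambda_k$ below $2/\sigma_1^2$. Take $\omega=1$, $M=I$, $\mathcal C=\mathbb R^2_+$, $A=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, $b=(-1,1/\epsilon)^T$, and $x_0=0$. Then $\Lambda=\sigma_1=1$, whereas $\lambda_0=(1+\epsilon^{-2})/2$.

### 3.2. The residual above the threshold

**Theorem 3.4.** *Assume (2.3) and $\omega\Lambda>2$. For every $x_0\in\mathcal C$,*

$$\liminf_{k\to\infty}\|r_k\|_M\le\tau_*\|r_*\|_M,\qquad\tau_*=\frac{2}{2-\omega}\sqrt{1-\frac1\Lambda}.\tag{3.8}$$

*Proof.* Since $\kappa\theta>1$, we have $\tau_*=\kappa\sqrt\theta>\sqrt\kappa>1$. Fix $\eta>0$ and consider $x\in\mathcal C$ with $z=\|r\|/\kappa\ge\sqrt\theta+\eta$. With $\mu=\lambda/(\lambda-1)$, put

$$H(\lambda)=2\eta^2(\kappa\lambda-\mu)+\mu(2-\mu)(1-\theta).$$

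For $\lambda\ge2$ we have $\mu\le2$, and hence $H(\lambda)\ge4\eta^2(\kappa-1)$. By continuity there is a $\lambda'\in(1,2)$ such that $\kappa\lambda\ge\mu$ and $H(\lambda)\ge2\eta^2(\kappa-1)$ for all $\lambda\ge\lambda'$.

If $\lambda\ge\lambda'$, then $\kappa\lambda z-\mu\sqrt\theta\ge(\kappa\lambda-\mu)\eta$, and (3.4) gives $D\le-H(\lambda)$. If $\lambda<\lambda'$, then (3.2) gives $D\le-\omega(2-\lambda')(\tau_*-1)^2$. Thus every step with $\|r_k\|\ge\tau_*+\kappa\eta$ lowers $\|x_k-x^*\|^2$ by at least a fixed positive amount. This cannot happen for all large $k$. □

## 4. Cycles under nonnegativity constraints

As $\Lambda$ decreases to $2/\omega$, the factor $\tau_*$ tends to $\sqrt\kappa$ and not to $1$. We now show that this jump is a property of the algorithm.

**Theorem 4.1.** *Let $0<\omega<2$, $\Lambda>2/\omega$, and $0<\tau<\tau_*$. There is a problem (2.1) with $M=I$, $\mathcal C=\mathbb R^n_+$ for some $n$, and this value of $\Lambda$, for which the iterates starting at $x_0=0$ return to $0$ and satisfy*

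$$\|r_k\|>\tau\|r_*\|\quad\text{for all }k.\tag{4.1}$$

*After any sufficiently small perturbation of $A$, $b$, and $x_0\in\mathcal C$, the iterates still enter a cycle through $0$ and satisfy (4.1).*

We first construct a cycle made of many short steps along a line and one long step back. Then we append one row and two columns, which lower the optimal residual without destroying the cycle.

### 4.1. The basic cycle

Let $N\ge4$ and number the coordinates of $\mathbb R^{N+1}$ by $i=0,\dots,N$. Let $c$ be the positive unit vector with $c_i=2^{-i}c_0$, put $\alpha=c_N$, and let $e$ be the last coordinate vector. Define the line $u(t)=u(0)+tc$ by

$$u_i(t)=c_i(t-i).$$

Thus $u(t)\ge0$ precisely when $t\ge N$. Every $x$ has a unique representation $x=u(t)+v$ with $v\perp c$. Here $t=t_0+c^Tx$, where $t_0=\sum_i ic_i^2\in(0,4/9)$.

For $0\le\epsilon\le1$ put

$$A_\epsilon=I-(1-\epsilon)cc^T,\qquad b_\epsilon=A_\epsilon u(N-L),\qquad L=\frac{N+1}{\omega}.$$

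With $\ell=t-N+L$, the residual, the direction $g=A_\epsilon^Tr$, and the relaxation parameter at $x$ are

$$r=-v-\epsilon\ell c,\qquad g=-v-\epsilon^2\ell c,\qquad\lambda=\omega\frac{\|v\|^2+\epsilon^2\ell^2}{\|v\|^2+\epsilon^4\ell^2}.\tag{4.2}$$

If $x\ge0$, its last coordinate gives $\alpha(N-t)\le\|v\|$. Hence $L\le\ell+\|v\|/\alpha$, and for $\epsilon>0$ the Cauchy–Schwarz inequality yields

$$\|r\|\ge\frac{\epsilon L}{\sqrt{1+\epsilon^2/\alpha^2}}.\tag{4.3}$$

We run Algorithm P-DPDS on the orthant from $x_0=0$, beginning with the case $\epsilon=0$.

**Lemma 4.2.** *For $\epsilon=0$ we have $\lambda_k=\omega$, $t_k<N$, and $x_k\to u(N)$. In each step the last coordinate is negative before projection. If $g_k^0$ denotes the direction in step $k$, the sums $S_j=\sum_{k\ge j}\omega\,u(0)^Tg_k^0$ satisfy*

$$S_0>0,\qquad S_j\le N^2/2+6N\quad(j\ge0).\tag{4.4}$$

*Proof.* We show by induction that $0<t_k<N$ and $0\le x_k\le\max(1,\omega)\,u(t_k)_+$. These conditions imply $v_k\ne0$, so $\lambda_k=\omega$ and

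$$x_{k+1}=\bigl((1-\omega)x_k+\omega u(t_k)\bigr)_+.$$

For $i\ge t_k$, coordinate $i$ of the argument equals $\omega u_i(t_k)\le0$. For $i<t_k$ it lies in $[0,u_i(t_k)]$ if $\omega\le1$, and in $[\omega(2-\omega)u_i(t_k),\,\omega u_i(t_k)]$ if $\omega>1$. Therefore

$$x_{k+1}=x_k+\omega g_k^0+\omega(-u(t_k))_+.\tag{4.5}$$

Since $g_k^0\perp c$, it follows that

$$\Delta_k:=t_{k+1}-t_k=\omega\sum_ic_i^2(i-t_k)_+.$$

Because $\sum_{i\ge1}c_i^2<1/3$, we have $\omega\alpha^2(N-t_k)\le\Delta_k\le\frac23(N-t_k)$. This completes the induction and shows that $t_k$ increases to $N$. From $x_{k+1}=(1-\omega)x_k+\omega u(t_k)_+$ we get $x_k\to u(N)$.

Summing (4.5) gives

$$S_j=u(0)^T(u(N)-x_j)+\sum_{k\ge j}\Bigl(t_k\Delta_k+\omega\sum_ic_i^2(i-t_k)_+^2\Bigr).$$

The first term has modulus at most $N$, since $0\le x_j\le2u(N)$ and $u(N)\le Nc$. Next we claim that, for $t>0$,

$$\sum_ic_i^2(i-t)_+^2\le5\sum_ic_i^2(i-t)_+.$$

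Let $i_0$ be the smallest integer with $i_0\ge t+1$. For $i<i_0$ we have $(i-t)_+^2\le(i-t)_+$. The remaining terms, if there are any, add up to at most

$$c_{i_0}^2(i_0-t)\sum_{l\ge0}(l+1)(l+2)4^{-l}=\tfrac{128}{27}\,c_{i_0}^2(i_0-t),$$

which proves the claim. Since $\sum_kt_k\Delta_k\le N^2/2$ and $\sum_k\Delta_k\le N$, the upper bound in (4.4) follows.

Finally, $\Delta_k\le\omega t_0<1$, so

$$\sum_kt_k\Delta_k=\tfrac12\Bigl(N^2-t_0^2-\sum_k\Delta_k^2\Bigr)\ge\tfrac12(N^2-1-N).$$

Hence $S_0\ge(N^2-3N-1)/2>0$. □

For suitable small $\epsilon>0$, these short steps are followed by a single long one.

**Lemma 4.3.** *Put $\nu=(1+|1-\omega|)/2<1$, and let $N\ge4$ be so large that $(1-2\alpha^2)^3\ge\nu$. There is a sequence of positive values $\epsilon\to0$, with indices $J=J(\epsilon)\to\infty$, along which*

$$x_J\to u(N),\qquad\lambda_Jg_J\to-(N+1)c,\tag{4.6}$$

$$\max_{0\le j\le J}\Bigl\|\sum_{k=j}^{J-1}\lambda_kg_k-\sum_{k\ge j}\omega g_k^0\Bigr\|\to0.\tag{4.7}$$

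*Proof.* Constants in this proof may depend on $N$ and $\omega$, but not on $\epsilon$ or $k$. By (4.3) and Lemma 4.2, $g_k$ never vanishes. Thus each $x_k$ and $\lambda_k$ is continuous in $\epsilon\in[0,1]$.

*The iteration near $u(N)$.* Put $\tilde c=c-\alpha e$ and $\beta=1-\alpha^2$. A vector whose last coordinate is zero can be written as

$$x=u(N)-y\tilde c+w,\qquad y=\tilde c^T(u(N)-x)/\beta,\qquad w\perp c,e.$$

For such a vector, $\ell=L-\beta y$, $\|v\|^2=\alpha^2\beta y^2+\|w\|^2$, and

$$g=(\alpha^2y-\epsilon^2\ell)\tilde c-w-\alpha(\beta y+\epsilon^2\ell)e.$$

If $0<y<1$, the last coordinate remains zero after the step. If the other coordinates remain positive, then

$$y^+=y-\lambda(\alpha^2y-\epsilon^2\ell),\qquad w^+=(1-\lambda)w.\tag{4.8}$$

They do remain positive when the values in (4.8) satisfy $|y^+|+\|w^+\|<\alpha$, because $u_i(N)\ge2\alpha$ for $i<N$.

By Lemma 4.2 and continuity, there is a $k_0$ such that for all small $\epsilon\ge0$ the iterate $x_{k_0}$ has the above form, with $\|w_{k_0}\|<\alpha/2$ and with $y_{k_0}\in(0,\alpha/2)$ bounded away from zero. Follow (4.8) from $k_0$, taking a step whenever $y_k\ge\epsilon$. For small $\epsilon$, each such step satisfies

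$$\omega\le\lambda_k\le\omega+O(\epsilon^2/y_k^2),\qquad(1-\lambda_k\alpha^2)y_k\le y_{k+1}\le(1-\omega\alpha^2/2)y_k.\tag{4.9}$$

Choose a constant $Y\ge1$ such that $y_k\ge Y\epsilon$ implies $|1-\lambda_k|\le\nu$, and hence $\lambda_k<2$. By the choice of $N$, neither $\|w_k\|$ nor $\|w_k\|/y_k^3$ increases in these steps. At the first index with $y_k<Y\epsilon$ we therefore have $w_k=O(\epsilon^3)$. By (4.9), only $O(1)$ further steps have $y_k\ge\epsilon$, and each has $\lambda_k=O(1)$. Thus $y_k=O(\epsilon)$ and $w_k=O(\epsilon^3)$ from that index up to and including the first index with $y_k<\epsilon$.

In particular, $|y_k|+\|w_k\|<\alpha$ throughout, so (4.8) describes the actual iterates. Moreover, $w_k=O(y_k^3)$ as long as $y_k\ge\epsilon$.

*The choice of $\epsilon$.* Define $y_k(\epsilon)=\tilde c^T(u(N)-x_k)/\beta$ for all $k$. Given a small $\epsilon_0>0$, take any $J$ so large that

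$$\min_{k_0\le k<J}y_k(\epsilon)\le\epsilon\tag{4.10}$$

holds at $\epsilon=\epsilon_0$. This is possible by (4.9). Condition (4.10) fails at $\epsilon=0$, so there is a smallest $\epsilon_1\in(0,\epsilon_0]$ at which it holds. On $[0,\epsilon_1]$ the recursion (4.8) is valid up to index $J$. Since $y_k$ decreases with $k$, we have $y_{J-1}(\epsilon_1)=\epsilon_1$. Now (4.2) and (4.8) give

$$y_J(\epsilon_1)/\epsilon_1=1-\omega\alpha^2-\omega L^2/\beta+O(\epsilon_1)<0,$$

because $\omega L^2>1$. As $y_J(0)>0$, there is an $\epsilon\in(0,\epsilon_1)$ with $y_J(\epsilon)=0$. Letting $\epsilon_0\to0$ and $J\to\infty$ produces the sequence.

Along this sequence, $x_J=u(N)+w_J$ with $w_J=O(\epsilon^3)$. By (4.2), $\lambda_J=\omega\epsilon^{-2}(1+O(\epsilon^2))$ and $\lambda_Jg_J=-\omega Lc+O(\epsilon)$. This proves (4.6).

For $k_0\le k<J$ we have $\lambda_kg_k=O(y_k)$, which by (4.9) is bounded by a fixed decaying geometric sequence. For each fixed $k$, $\lambda_kg_k\to\omega g_k^0$. Dominated convergence gives (4.7). □

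### 4.2. Lowering the optimal residual

*Proof of Theorem 4.1.* Choose $\Lambda'\in(2/\omega,\Lambda)$ with $\kappa\sqrt{1-1/\Lambda'}>\tau$, and put

$$\bar t=N/2+7,\qquad h=\bar t-N+L,\qquad d=h/\sqrt{\Lambda'-1}.$$

As $N\to\infty$, we have $L/h\to\kappa$ and $(N-\bar t)/h\to\omega/(2-\omega)>1/(\Lambda'-1)$. We can thus fix $N$ such that Lemma 4.3 applies, $h>0$, and

$$L>\tau\sqrt{h^2+d^2},\qquad h(N-\bar t)>d^2.\tag{4.11}$$

Let $\epsilon$ belong to the sequence in Lemma 4.3. For $\rho,s\in[0,1]$ and $\eta>0$, define

$$\zeta=\rho h(c-e/\alpha),\qquad\xi=u(\bar t)-\epsilon^2\zeta,$$

$$A=\begin{pmatrix}A_\epsilon&0&\eta A_\epsilon\xi\\0&s&\eta\epsilon d\end{pmatrix},\qquad b=\begin{pmatrix}b_\epsilon\\0\end{pmatrix},\qquad x^*=\begin{pmatrix}0\\0\\1/\eta\end{pmatrix}.$$

We choose first $\epsilon$ and $\rho$, then $\eta$, and finally $s$.

*The solution.* Since $\zeta\perp c$, the residual $r_*=b-Ax^*$ satisfies

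$$r_*=\begin{pmatrix}-\epsilon hc+\epsilon^2\zeta\\-\epsilon d\end{pmatrix},\qquad A^Tr_*=\begin{pmatrix}\epsilon^2(\zeta-hc)\\-s\epsilon d\\\eta\epsilon^2\bigl[\xi^T(\zeta-hc)-d^2\bigr]\end{pmatrix}.\tag{4.12}$$

The vector $\zeta-hc=-h((1-\rho)c+\rho e/\alpha)$ is nonpositive and nonzero. The bracket equals $-h(\bar t-t_0)-d^2<0$ at $\rho=0$. At $\rho=1$ it equals $h(N-\bar t)-d^2+O(\epsilon^2)$, which is positive for small $\epsilon$. Choose $\rho$ so that the bracket vanishes.

Then $A^Tr_*\le0$ and $(x^*)^TA^Tr_*=0$. Hence $x^*$ solves (2.1) on the orthant and (2.3) holds, for all $s$ and $\eta$. Also, $\|r_*\|/\epsilon\to\sqrt{h^2+d^2}$ as $\epsilon\to0$.

*The cycle.* For small $\epsilon$, the iterates of the basic problem $(A_\epsilon,b_\epsilon)$ satisfy

$$\|r_k\|>\tau\|r_*\|\quad(0\le k\le J),\qquad x_J+\lambda_Jg_J<0,\tag{4.13}$$

$$\sum_{k=0}^{J-1}\lambda_k\xi^Tg_k>0,\qquad\sum_{k=j}^{J}\lambda_k\xi^Tg_k<0\quad(0\le j\le J).\tag{4.14}$$

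The first part of (4.13) follows from (4.3) and (4.11). The second holds because $x_J+\lambda_Jg_J\to u(-1)<0$. For (4.14), note that $\xi\to u(\bar t)$ and $u(\bar t)^Tg_k^0=u(0)^Tg_k^0$. By (4.4), (4.6), and (4.7), the first sum tends to $S_0>0$. The maximum over $j$ of the second has upper limit at most

$$N(N/2+6)-(N+1)(\bar t-t_0)<0.$$

Now run the algorithm for $(A,b)$ from zero, and call the two new unknowns $\phi$ and $\psi$. For $\eta=0$ they remain zero, and the other coordinates reproduce the basic iterates. As $\eta\to0$, the iterates and parameters with $k\le J$ converge to these, uniformly in $s\in[0,1]$. For small $\eta$, (4.13) therefore gives (4.1) for $k\le J$. It also shows that the first $N+1$ coordinates are negative before the projection in step $J$.

The last component of the residual is $-s\phi_k-\eta\epsilon d\psi_k\le0$, so $\phi_k=0$ for all $k$. Furthermore, $\psi_{k+1}=(\psi_k+\eta a_k)_+$, where $a_k$ tends to the term $\lambda_k\xi^Tg_k$ in (4.14) as $\eta\to0$. By induction,

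$$\psi_J=\eta\max_{0\le j\le J}\sum_{k=j}^{J-1}a_k.$$

For small $\eta>0$, (4.14) gives $\psi_J>0$ and $\psi_J+\eta a_J<0$. If $s>0$, the $\phi$-coordinate before the projection in step $J$ is $-\lambda_Js\eta\epsilon d\psi_J<0$. Thus all coordinates are negative before this projection, and $x_{J+1}=0$.

*The value of $\Lambda$.* By (4.12), the quotient in (2.4) equals

$$\frac{\|A\|^2\|r_*\|^2}{\epsilon^4\|\zeta-hc\|^2+s^2\epsilon^2d^2}.$$

It is continuous in $s$, and $\|A\|\to1$ uniformly in $s$ as $\eta\to0$. If $\epsilon$ and then $\eta$ are small enough, it is close to $\Lambda'<\Lambda$ at $s=1$ and exceeds $\Lambda$ at $s=0$. Hence it equals $\Lambda$ for some $s\in(0,1)$.

*Perturbations.* The return to zero and (4.1) rest on finitely many strict inequalities. The first $J+1$ steps depend continuously on $(A,b,x_0)$. The optimal residual norm, being an infimum of continuous functions, is upper semicontinuous in $(A,b)$. This proves the last assertion. □

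Theorem 4.1 also determines when the discrepancy principle is guaranteed to stop the iteration.

**Corollary 4.4.** *Suppose that $\bar b\in A(\mathcal C)$ and $\delta b\ne0$, and stop Algorithm P-DPDS as soon as $\|r_k\|_M\le\tau\|\delta b\|_M$. If $\tau\ge\kappa$, the algorithm always stops. For each $\tau<\kappa$ there is such a problem, with nonnegativity constraints, on which it never stops.*

*Proof.* We have $\|r_*\|_M\le\|\delta b\|_M$, and the factors $1$, $\tau_*$, and $\sqrt\kappa$ in Theorem 3.2, Theorem 3.4, and Remark 2.2 are all less than $\kappa$. For the converse, apply Theorem 4.1 with $\Lambda$ large and take $\bar b=Ax^*$. □

For DPDS the smallest safe factor is thus exactly $2$, whereas without constraints every factor above $\sqrt2$ is safe.

*Remark 4.5.* These are worst-case statements, and a particular problem with $\omega\Lambda>2$ may still converge. Our matrices have entries of both signs, and their size grows as $\tau\to\tau_*$. We do not know whether (3.8) is sharp for entrywise nonnegative matrices.

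## 5. Choice of relaxation parameters

When $r_*$ consists mainly of noise and $A$ is ill conditioned, one should expect $\Lambda$ to be large. Theorem 3.2 suggests a remedy: append an equation that cannot be satisfied, so that $\Lambda$ drops to at most $2$. This leads to the following choice of $\lambda_k$ in (2.2), where $\delta>0$:

$$\text{damped DPDS rule:}\qquad\lambda_k=\frac{\|r_k\|_M^2+\delta^2}{\|A^TMr_k\|^2+\sigma_1^2\delta^2}.\tag{5.1}$$

Adding a constant to the denominator of a Polyak step is a familiar safeguard [2]. The matched pair of constants in (5.1) gives exact convergence without capping the step, and it keeps $\lambda_k\ge1/\sigma_1^2$. Assumption (2.3) is not needed in this section.

**Theorem 5.1.** *If $\delta>0$ and $\delta\ge\|r_*\|_M$, the iterates with rule (5.1) converge to a solution of (2.1) for every $x_0\in\mathcal C$. Moreover, every $\bar x\in\mathcal C$ with $\|b-A\bar x\|_M\le\delta$ satisfies*

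$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\lambda_k\|A(x_k-\bar x)\|_M^2+\delta^2\lambda_k(2-\sigma_1^2\lambda_k).\tag{5.2}$$

*Proof.* Normalize as in section 2, dividing $\delta$ by $\sigma_1$ as well. The iteration is then Algorithm P-DPDS with $\omega=1$ for

$$\hat A=\begin{pmatrix}A&0\\0&1\end{pmatrix},\qquad\hat b=\begin{pmatrix}b\\\delta\end{pmatrix},\qquad\hat{\mathcal C}=\mathcal C\times\{0\}.$$

This problem satisfies (2.3), and

$$\hat\Lambda=\frac{\|r_*\|^2+\delta^2}{\|A^Tr_*\|^2+\delta^2}\le2.$$

Convergence follows from Theorem 3.2.

Put $\bar r=b-A\bar x$. By nonexpansivity and the identity $\lambda_k\|A^Tr_k\|^2=\|r_k\|^2+(1-\lambda_k)\delta^2$,

$$\begin{aligned}\|x_{k+1}-\bar x\|^2-\|x_k-\bar x\|^2&\le-2\lambda_kr_k^T(r_k-\bar r)+\lambda_k^2\|A^Tr_k\|^2\\&=-\lambda_k\|r_k-\bar r\|^2+\lambda_k\|\bar r\|^2+\lambda_k(1-\lambda_k)\delta^2.\end{aligned}$$

Since $\|\bar r\|\le\delta$, this gives (5.2). □

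By (5.2), every step with $\lambda_k>2/\sigma_1^2$ reduces the error with respect to $\bar x$, and no step increases the squared error by more than $\delta^2/\sigma_1^2$. This yields the regularizing property behind semiconvergence.

**Corollary 5.2.** *Assume that $Q=\{x\in\mathcal C:Ax=\bar b\}$ is nonempty, and fix $x_0\in\mathcal C$. Use rule (5.1) with data satisfying $\|\delta b\|_M\le\delta$, and stop at $k=k(\delta)$. If $k\to\infty$ and $k\delta^2\to0$ as $\delta\to0$, then $\operatorname{dist}(x_k,Q)\to0$.*

*Proof.* Fix $\bar x\in Q$. Summing (5.2) shows that $x_0,\dots,x_k$ stay in a bounded set as $\delta\to0$, and that some $j<k$ satisfies

$$\|Ax_j-\bar b\|_M^2\le\sigma_1^2\|x_0-\bar x\|^2/k+\delta^2.$$

By compactness, $\operatorname{dist}(x_j,Q)\to0$. Summing (5.2) again, now with $\bar x=P_Qx_j$, gives $\operatorname{dist}(x_k,Q)^2\le\operatorname{dist}(x_j,Q)^2+k\delta^2/\sigma_1^2$. □

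*Remark 5.3.* The condition $\delta\ge\|r_*\|_M$ cannot be relaxed by any constant factor. Take $M=I$, $A=(1,0)^T$, $b=(1,1)^T$, and $\mathcal C=[0,\infty)$, so that $\|r_*\|=1$. For every $\delta<1$, the points $1\pm\sqrt{1-\delta^2}$ form a cycle with $\lambda_k=2$.

## Conclusion

For solvable problems with no feasible unconstrained least squares solution, the worst-case residual of projected DPDS is determined by the relaxation parameter at the solution. If that value is at most $2/\sigma_1^2$, the method converges globally despite the inconsistency. Above this threshold we found the exact worst-case factor and showed that it is approached by cycles under nonnegativity constraints. Damping the parameter with a bound for the optimal residual norm restores convergence while still allowing long steps. We have not tested the damped rule on tomographic data.
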